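# The Limits of Reusing Batches: A Sharp Exponent between the Generative and Information Leaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which directions of a Gaussian multi-index target in dimension $d$ can be learned from squared-loss gradients when samples are reused. For batches of size $O(d)$, reuse is known to transform the labels implicitly and so to overcome the information and leap exponents. We determine what is left of this benefit for larger batches. For every target, every batch size $b=d^\beta$ with $\beta>1$ and every sample size $d^\kappa\ge b$, we identify the learnable subspace exactly. Each additional power of the label costs a factor $b/d$ in samples, and the resulting exponent interpolates between the generative leap and the leap exponent.

The lower bound needs no hardness conjecture and allows any update rule, depth and mini-batch schedule. It requires that the first-layer width, the number of passes and the backpropagated signals be $d^{o(1)}$. It also requires a Gaussian error on the gradients, which may be a vanishing fraction of their sampling noise. Two gradient evaluations per batch attain the bound.

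## 1 Introduction

The time that one-pass SGD needs to find the relevant directions of a Gaussian multi-index target is set by the information exponent (Ben Arous et al., 2021) and by its multi-index version, the leap exponent (Abbe et al., 2023). Dandi et al. (2024) discovered that these exponents lose their force once a batch is used twice. The first step stores a trace of each label in the weights, and the second step multiplies this trace by the label again. Gradient descent thereby sees the powers $y^2,y^3,\dots$, although the gradient of the squared loss is affine in $y$. Arnaboldi et al. (2024) and Lee et al. (2024) connected this mechanism to the generative exponent, which allows arbitrary label transformations (Damian et al., 2024).

These results concern batches of size $O(d)$, and they come with no matching obstruction. Correlational query bounds no longer apply, while statistical query and low-degree bounds see neither the loss nor the batch size. It has therefore been unclear what replaces the leap exponent. Arnaboldi et al. (2024, App. D.2) expected the gain to persist for superlinear batches. Tsiolis et al. (2025) pointed out that the known guarantees for full-batch training still depend on the information exponent.

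We show that in general neither exponent is the right one. A gradient computed on $b\gg d$ samples remembers each label at signal-to-noise ratio $d/b$, so the power $y^j$ is available at a price of $(b/d)^{j-1}$ in samples. Different powers can also cooperate: one creates a small overlap, which another amplifies. An explicit max–min formula accounts for all such strategies, and we prove that it is tight for every multi-index target.

## 2 Setting and main contributions

Fix a law for $(z,y)\in\mathbb R^k\times\mathbb R$, where $z\sim\mathcal N(0,I_k)$ and $y$ has finite moments of all orders. Let $V=(v_1,\dots,v_k)\in\mathbb R^{d\times k}$ be a uniformly random orthonormal frame, with span $U^\star$. Each of $n$ independent samples consists of $x\sim\mathcal N(0,I_d)$ and a label drawn from the conditional law of $y$ given $z=V^\top x$. Labels may be noiseless or noisy, and $d\to\infty$.

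Consider a network $F(Wx;\vartheta)$ of any depth, with first layer $W$ and other parameters $\vartheta$. The gradient of $\frac12(y-F)^2$ in $(W,\vartheta)$ has the form

$$g(x,y)=\Big(\big(y\,\phi(Wx)+\psi(Wx)\big)x^\top,\ \ y\,\phi'(Wx)+\psi'(Wx)\Big) \tag{1}$$

for four vector-valued functions $\phi,\psi,\phi',\psi'$. We retain only this structure.

**Definition 2.1.** Fix $\beta>1$ and let $b=\lceil d^\beta\rceil$ and $\sigma^2=d^{\beta+o(1)}$. A *learner with batch size $b$* proceeds as follows, for some $K=d^{o(1)}$.

1. Independently of the data, it chooses nonempty batches $B_1,\dots,B_T\subset[n]$ of size at most $b$. Each sample belongs to at most $K$ of them.
2. At step $t$, using earlier answers and private randomness, it chooses $W_t\in\mathbb R^{K\times d}$ and a measurable map $g_t$ of the form (1), with $|\phi|,|\psi|\le K$ and $|\phi'|,|\psi'|\le K\sqrt d$. It receives
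$$Y_t=\sum_{i\in B_t}g_t(x_i,y_i)+\sigma\zeta_t, \tag{2}$$
where $\zeta_t$ is a fresh standard Gaussian.
3. It outputs a subspace $E\subset\mathbb R^d$ of dimension at most $K$, for instance the row space of its first layer.

The schedules include full-batch training, repeated batches, cyclic or reshuffled epochs, and sampling with replacement. Step sizes, momentum, normalization and computation between steps are unrestricted.

For $\phi$ of order one, each coordinate of the sum in (2) already fluctuates at scale $\sqrt b$. The added error can be much smaller, for example $\sigma=\sqrt b/(\log d)^{100}$. Some error is needed for the batch size to have a meaning at this level of generality: with exact answers, a function $\phi$ supported on a thin slab would act as a small batch.

Our **main contributions** are as follows.

- We define a subspace $U_\beta(\kappa)$ from the Hermite coefficients of the powers of $y$. With $d^\kappa$ samples, no learner obtains an overlap with any direction orthogonal to it.
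- We recover all of $U_\beta(\kappa)$ from $d^{\kappa+\delta}$ samples, for any $\delta>0$, using each batch twice. At the level of exponents, further passes bring nothing.
- We show that the sample exponent is piecewise linear in $\beta$, with the generative leap and the leap exponent as its endpoints.
- We exhibit noiseless targets for which enlarging the batch raises the sample complexity by an arbitrary polynomial factor, far beyond the size of the batch itself.

**Other related works.** The closest results are those of Tsiolis et al. (2025) on single-index SGD with one sample per batch. Their upper bounds weight the powers of the label by powers of a learning rate. Label powers also govern the large-noise thresholds of Defilippis et al. (2026). For $n\asymp d$, multi-pass dynamics are analyzed by Fan and Wang (2026) and Kovačević et al. (2026).

Lower bounds are known for one-pass SGD (Ben Arous et al., 2021; Barzilai and Shamir, 2026) and for a bounded number of first-order steps with $n\asymp d$ (Celentano et al., 2020; Troiani et al., 2025). Gradients of limited accuracy are a standard model, and Abbe et al. (2021) showed that batch size and precision separate statistical query learning from PAC learning. We resolve a finer scale, between correlational and general queries. The rate $d^{k^\star/2}$ for generative leap $k^\star$ (Damian et al., 2025) is reached by spectral methods or, for single-index targets, with polynomially many gradient evaluations per sample (Chen et al., 2025). Both fall outside Definition 2.1.

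## 3 Statement of the results

### 3.1 Learnable and non-learnable directions

A state of partial knowledge assigns a squared overlap $d^{-\theta_a}$ to each vector of some basis. We measure how many samples it takes to leave such a state.

**Definition 3.1.** A *profile* $\pi$ is an orthonormal basis $e_1,\dots,e_k$ of $\mathbb R^k$ with weights $\theta\in[0,1]^k$. Its learned subspace is $S(\pi)=\operatorname{span}\{e_a:\theta_a=0\}$. For $j\ge1$ and $\alpha\in\mathbb N^k$, put $c_{j,\alpha}=\mathbb E\big[y^j\prod_a \mathrm{He}_{\alpha_a}(e_a\cdot z)\big]$. Define

$$\mathrm{cost}_\beta(\pi)=\inf\Big\{1+(j-1)(\beta-1)+\theta\cdot\alpha-2\theta_a\ :\ c_{j,\alpha}\ne0,\ \alpha_a\ge1,\ \theta_a>0\Big\}, \tag{3}$$

where the infimum is over $(j,\alpha,a)$ and $\inf\emptyset=\infty$. The *learnable subspace* and the *reuse exponent* are

$$U_\beta(\kappa)=\bigcap_{\pi:\ \mathrm{cost}_\beta(\pi)>\kappa}S(\pi),\qquad \mathrm{RE}(\beta)=\sup_{\pi:\ \theta\ne0}\mathrm{cost}_\beta(\pi).$$

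Write $\Pi_E$ for the orthogonal projection onto $E$.

**Theorem 3.2.** *Fix the target and $\kappa\ge\beta>1$.*

*(i) There is $c>0$ such that every learner with batch size $b$ and $n\le d^{\kappa+o(1)}$ samples satisfies, with probability tending to one,*
$$|\Pi_EVe|\le d^{-c}\qquad\text{for all unit } e\perp U_\beta(\kappa).$$

*(ii) For every $\delta>0$ there is a learner with $n\le d^{\kappa+\delta}$ samples such that, in probability,*
$$|\Pi_EVe|\to1\qquad\text{for all unit } e\in U_\beta(\kappa).$$
*It has polylogarithmic width and uses disjoint batches of size exactly $b$, each for two consecutive steps.*

Thus, among sample sizes $n\ge b$, the exponent needed to learn all of $U^\star$ is $\max\{\beta,\mathrm{RE}(\beta)\}$. The proof is in Appendix A, and Section 4 explains it informally.

Part (i) degrades continuously with the noise. If $\sigma^2=d^{\nu+o(1)}$ with $1<\nu\le\beta$, the same proof gives (i) with $U_\nu(\kappa+\beta-\nu)$ in place of $U_\beta(\kappa)$.

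### 3.2 Relation to the known exponents

For a proper subspace $S\subset\mathbb R^k$, let $\ell_j(S)$ be the least positive degree in the $S^\perp$ variables among the Hermite terms of $\mathbb E[y^j\mid z]$. Set

$$\mathrm{LC}=\max_S\ell_1(S),\qquad \mathrm{LC}^\star=\max_S\min_j\ell_j(S).$$

The first is the isotropic leap exponent. For bounded labels, the second is the generative leap of Damian et al. (2025).

**Proposition 3.3.** *The function $\mathrm{RE}$ is nondecreasing on $[1,\infty)$ and, when finite, piecewise linear. It satisfies*
$$\mathrm{RE}(1)=\max\{1,\mathrm{LC}^\star-1\},\qquad \mathrm{RE}(\beta)\le\max\{1,\mathrm{LC}-1\},$$
*with equality on the right for $\beta\ge\max\{2,\mathrm{LC}\}$.*

### 3.3 Comparison between small and large batches

**Single-index targets.** Let $\ell_j$ be the information exponent of $y^j$. Definition 3.1 becomes

$$\mathrm{RE}(\beta)=\sup_{0<\theta\le1}\ \min_{j\ge1}\ \big\{1+(j-1)(\beta-1)+\theta(\ell_j-2)\big\}. \tag{4}$$

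Three cases illustrate the formula.

- **Reuse stays free.** If $\min(\ell_1,\ell_2)\le2$, then $\mathrm{RE}(\beta)\le\beta$, so $d^\delta$ batches suffice. For $y=\mathrm{He}_3(z)$ we have $(\ell_1,\ell_2,\ell_3)=(3,2,1)$ and $\mathrm{RE}(\beta)=\min\{\beta,2\}$.

- **Reuse fades.** If all $\ell_j\ge2$, then $\mathrm{RE}(\beta)=\min_j\{\ell_j-1+(j-1)(\beta-1)\}$. Whenever reuse helps at all, meaning $\min_j\ell_j<\ell_1$, every $\beta>1$ gives a strictly worse exponent than $\beta=1$. The extrapolation to large batches in Arnaboldi et al. (2024) therefore fails for all methods that tolerate the error in (2).

- **Two powers cooperate.** Suppose that $\ell_1=\ell\ge3$, that $\ell_i\ge\ell$ for $i<j$, and that $\ell_j=1$. Then
$$\mathrm{RE}(\beta)=\min\Big\{\ell-1,\ 1+\frac{\ell-2}{\ell-1}(j-1)(\beta-1)\Big\}. \tag{5}$$
Below $\ell-1$, this beats using either $y$ or $y^j$ alone.

The last case occurs for all $\ell\ge3$ and $j\ge2$. Take $y=s(z)+\xi$, where $s$ is a $\pm1$-valued function of information exponent $\ell$ (one exists by the Hobby–Rice theorem), and $\mathbb P(\xi=i\mid z)=2^{-j}\binom ji(1+(-1)^i\operatorname{sign}z)$.

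**Multi-index targets.** Let $\chi_1,\chi_2,\chi_3$ be the products of the signs of three disjoint blocks of $m$ coordinates of $z$. With one further coordinate $z_0$, put

$$y=\chi_1\chi_2+\chi_2\chi_3+\chi_3\chi_1\operatorname{sign}(z_0).$$

Since $y^3=7y+6\operatorname{sign}(z_0)$, the direction $e_0$ is not hard in the sense of Dandi et al. (2024). Every other nonconstant product of signs in a power of $y$ involves $2m$ block coordinates.

Let $\beta\le m$. Give weight $1$ to the blocks and let $\theta_0\downarrow0$. This shows that $U_\beta(\kappa)=\{0\}$ for $\kappa<2\beta-1$. Conversely, the linear term of $y^3$ shows that $e_0\in U_\beta(2\beta-1)$. The threshold for learning anything is therefore $n=b^2/d$.

For $m=100$, batches of size $d^{1.01}$ recover $e_0$ from $d^{1.03}$ samples. Full-batch training on $d^{100}$ samples for $d^{o(1)}$ steps recovers nothing, whatever the optimizer.

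### 3.4 From recovery to prediction

Let $\mathcal R(E)=\mathbb E(y-\mathbb E[y\mid\Pi_Ex])^2$ be the best test error achievable on top of the learned features. Let $\mathcal R^\star=\mathbb E(y-\mathbb E[y\mid\Pi_{U_\beta(\kappa)}z])^2$.

**Corollary 3.4.** *With probability tending to one, $\mathcal R(E)\ge\mathcal R^\star-o(1)$ in Theorem 3.2(i), and $\mathcal R(E)\le\mathcal R^\star+o(1)$ in Theorem 3.2(ii).*

## 4 Main proof ideas

### 4.1 The price of hidden progress: heuristic argument

Put $\varepsilon=\sqrt{d/b}$. A first gradient $u=\sum_iy_ix_i$ with negligible mean has norm of order $\sqrt{bd}$. On a sample of the same batch,

$$\frac{u\cdot x_i}{\sqrt{bd}}\approx\text{Gaussian noise}+\varepsilon y_i. \tag{6}$$

The last term is the hidden progress of Dandi et al. (2024). A second gradient evaluated along $u$ contains $y^j$ with coefficient $\varepsilon^{j-1}$.

Suppose the current squared overlaps are $q_a$, and let $1_a$ be the $a$-th unit multi-index. A coefficient $c_{j,\alpha}$ pushes along $v_a$ with strength $\varepsilon^{j-1}q^{(\alpha-1_a)/2}$ per sample, against noise of norm $\sqrt d$. This suggests

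$$\frac{\mathrm dq_a}{\mathrm dn}\asymp\frac1d\sum_{j,\ \alpha_a\ge1}c_{j,\alpha}^2\,\varepsilon^{2(j-1)}q^{\alpha-1_a}. \tag{7}$$

At $q_a=d^{-\theta_a}$, the number of samples needed to double some unlearned overlap is $d^{\mathrm{cost}_\beta(\pi)}$.

### 4.2 Outline of the rigorous argument

The lower bound is a Bayesian Cramér–Rao argument. As in Barnes et al. (2020), we bound the Fisher information that survives a restricted channel. As in Simchowitz et al. (2018), we examine the first query with a large overlap.

If all samples but one are revealed, the last one is seen through a weak Gaussian channel. Its averaged likelihood varies at scale $1/\varepsilon$ in $y$ and at scale $q_a^{-1/2}$ in $z_a$, however adaptive the queries are. A Taylor expansion then yields the terms of (7). To add up the samples, we colour them so that no batch contains a colour twice. Within one colour, the contributions are martingale increments.

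For the upper bound, we multiply the two gradients by polynomials in an irrelevant direction. These cancel every contribution of the noise in (6) to the mean and isolate $y^j$. A bounded number of stages then follows a discrete version of (7), which can stall only at a profile of large cost.

## 5 Conclusions

The benefit of reuse is governed by $d/b$, the strength with which a gradient remembers one label. Theorem 3.2 turns this into an exact description of the learnable directions for all multi-index targets, with the leap and generative exponents as limiting cases.

The result has three limits. The learner in part (ii) is designed, and we do not show that plain gradient descent matches it. Exact gradients are not covered by part (i). Polynomial width and polynomially many passes increase what can be memorized and allow smoothing, and we do not determine their sharp exponents.

## A Mathematical proofs

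### A.1 Notation and a finiteness lemma

We write $X\prec a$ if $\|X\|_{L^r}\le d^{o(1)}a$ for every fixed $r$, uniformly in the remaining parameters. Recall that $\varepsilon^2=d/b$.

Let $f_j(z)=\mathbb E[y^j\mid z]$, and let $f_j^{\le L}$ be its Hermite expansion truncated at degree $L$. Let $C_{j,l}=\mathbb E[y^j\mathrm{He}_l(z)]$ be the symmetric $l$-tensor whose entries in an orthonormal basis are the $c_{j,\alpha}$ with $|\alpha|=l$. For $e\in\mathbb R^k$ and $0\preceq R\preceq I$, set

$$N_{j,l}(e,R)=\frac{\langle C_{j,l}[e],\,R^{\otimes(l-1)}C_{j,l}[e]\rangle}{(l-1)!}.$$

If $R=V^\top\Pi_EV$, Hermite orthogonality gives

$$\big\|\mathbb E[\partial_ef_j^{\le L}(z)\mid\Pi_Ex]\big\|_2^2=\sum_{l=1}^LN_{j,l}(e,R). \tag{8}$$

The use of Hilbert's basis theorem in the next lemma follows Chen and Meka (2020).

**Lemma A.1.** *There is an integer $D$, depending only on the target, with the following properties.*

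*(a) For every profile and every $\beta\ge1$, the infimum (3) may be restricted to $j,|\alpha|\le D$.*

*(b) For each $j,l$ there is a constant $C$ such that, for all unit $e$ and all $0\preceq R\preceq I$,*
$$N_{j,l}(e,R)\le C\sum_{j'\le\min(j,D),\ l'\le D}N_{j',l'}(e,R).$$

*Proof.* Let $P_{j,l}(e,m)=\langle C_{j,l},e\otimes m^{\otimes(l-1)}\rangle$. The ideal of $\mathbb R[u,e,m]$ generated by all the $u^jP_{j,l}$ is generated by those with $j,l\le D$, for some $D$. Comparing coefficients of $u^j$ shows that $P_{j,l}$ is a polynomial combination of the $P_{j',l'}$ with $j'\le\min(j,D)$ and $l'\le D$.

In any orthonormal basis, the monomials of $P_{j,l}(e_a,\cdot)$ are the $m^{\alpha-1_a}$ with $|\alpha|=l$, $\alpha_a\ge1$ and $c_{j,\alpha}\neq0$. Each is therefore divisible by a monomial of one of these $P_{j',l'}(e_a,\cdot)$. The expression in (3) is nondecreasing in $j$ and $\alpha$, which gives (a).

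For (b), equivalence of norms on symmetric tensors gives $N_{j,l}(e,R)\asymp\sup_{|m|\le1}P_{j,l}(e,R^{1/2}m)^2$. The coefficients of the polynomial combination are bounded on the unit balls. ∎

Define the matrix $G(R)$ by $e^\top G(R)e=\sum_{j,l\le D}\varepsilon^{2(j-1)}N_{j,l}(e,R)$. It is bounded, and nondecreasing in $R$. If $R$ has eigenvectors $e_a$ and eigenvalues $q_a$, then

$$e_a^\top G(R)e_a=\sum_{j,|\alpha|\le D,\ \alpha_a\ge1}\varepsilon^{2(j-1)}\,\frac{c_{j,\alpha}^2}{(\alpha-1_a)!}\,q^{\alpha-1_a}. \tag{9}$$

### A.2 Proof of Theorem 3.2(i)

The space $U_\beta(\kappa)^\perp$ is a finite sum of spaces $S(\pi)^\perp$ with $\mathrm{cost}_\beta(\pi)>\kappa$. It suffices to treat one such profile, whose basis we take to be the standard one.

By Lemma A.1(a), we may shrink $\theta$ slightly so that all $\theta_a<1$. Fix a finite $\kappa_1$ with $\kappa<\kappa_1\le\mathrm{cost}_\beta(\pi)$. Put $\mathcal A=\{a:\theta_a>0\}$ and $q_a=d^{-\theta_a}$, and write $z=(z_S,z_{\mathcal A})$. We condition on the schedule and on the private randomness.

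**Two reductions.** First, since $y$ has all moments, we can enlarge $K=d^{o(1)}$ so that $\mathbb P(|y|>K)=d^{-\omega(1)}$. Replace $y$ by $y\mathbf 1\{|y|\le K\}$. This alters the data with probability $o(1)$, and alters each $\mathbb E[y^j\Phi(z)]$ by at most $d^{-\omega(1)}\|\Phi\|_2$.

Second, generate the label from $z'=\rho z+\sqrt{1-\rho^2}\,\mathcal N(0,I_k)$ instead of $z$, where $0<\rho<1$. This preserves the law of $y$ and multiplies $c_{j,\alpha}$ by $\rho^{|\alpha|}$. All bounds below are uniform in $\rho$.

For fixed $d$, as $\rho\uparrow1$ the labels can be coupled to converge in probability with the inputs held fixed. The density of the answers given the samples is bounded and continuous in the labels. By Scheffé's lemma, the law of the answers converges in total variation. It is therefore enough to consider $\rho<1$.

**Scores and overlaps.** Fix $a\in\mathcal A$. Given the other columns of $V$, the vector $v_a$ is uniform on a sphere whose tangent space is $(U^\star)^\perp$. Regard $z'$ as part of the sample. The gradient in $v_a$ of the log-density of one sample is

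$$\xi=\frac{\rho(z'_a-\rho z_a)}{1-\rho^2}\,x_\perp,\qquad x_\perp=(I-VV^\top)x.$$

If $p_V$ is the density of the first $t$ answers, their score is

$$\mathsf S_t=\nabla_{v_a}\log p_V=\sum_{i=1}^n\mathbb E[\xi_i\mid Y_1,\dots,Y_t].$$

Let $\Pi_{i,t}$ project onto the span of $\{v_c:c\notin\mathcal A\}$ and of the rows of all $W_s$ with $s\le t$ and $i\in B_s$. Its rank is at most $k+K^2$. We treat the output $E$ as a query at time $T+1$ to a dummy sample $i=0$. Set

$$M_t=\max_{i,\ c\in\mathcal A}\ |\Pi_{i,t}v_c|/\sqrt{q_c}.$$

Then $M_0=0$, the sequence $M_t$ is nondecreasing, and $M_t$ is determined by $V$ and the first $t-1$ answers. We will show that $M_{T+1}\le1$ with probability $1-o(1)$, which proves the claim.

**Lemma A.2 (one sample).** *Let $\Delta_a^2=\varepsilon^2q_a\,d^{1-\kappa_1}$ and $\xi_{i,t}=\mathbb E[\xi_i\mid Y_1,\dots,Y_t,\ \text{all samples except } i]$. For every $V$,*
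$$\mathbf 1\{M_t\le2\}\,|\xi_{i,t}|\prec\Delta_a.$$

*Proof.* Fix the other samples, and let $\mathbb P_0$ be the law of the answers when sample $i$ is deleted. Let $\zeta_s$ denote $Y_s$ minus the contribution of the other samples, divided by $\sigma$. Under $\mathbb P_0$ these are independent standard Gaussians. When sample $i$ equals $(x,y)$, the first $t$ answers have $\mathbb P_0$-density

$$L(x,y)=\exp\sum_{s\le t:\ i\in B_s}\Big(\frac{\langle\zeta_s,g_s(x,y)\rangle}{\sigma}-\frac{|g_s(x,y)|^2}{2\sigma^2}\Big).$$

The $g_s$ are predictable. Since $\beta>1$, we have $\sum_s|g_s(x,y)|^2/\sigma^2\le o(1)(1+|x|^2/d)$. Hence, for every fixed $r\in\mathbb Z$,

$$\mathbb E_0L(x,y)^r\le\exp\big(o(1)(1+|x|^2/d)\big). \tag{10}$$

We have $\xi_{i,t}=\mathbb E[\xi L]/Z$ with $Z=\mathbb E[L]$, where both expectations are over sample $i$. The true law of the answers is $Z\,\mathbb P_0$. By Jensen's inequality and (10), all positive and negative moments of $Z$ under $\mathbb P_0$ are bounded. By Hölder's inequality, it suffices to prove $|\mathbb E[\xi L]|\prec\Delta_a$ under $\mathbb P_0$, on the event $M_t\le2$. We work on this event from now on.

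Put $\Lambda(z,y)=\mathbb E_{x_\perp}[x_\perp L(Vz+x_\perp,y)]$. We show below that $\Lambda$ is smooth in $(z_{\mathcal A},y)$. Gaussian integration by parts in $z_a$, conditionally on $(z',y)$, then gives

$$\mathbb E[\xi L]=\mathbb E\big[(z_a-\partial_{z_a})\Lambda(z,y)\big]. \tag{11}$$

*Moving $z$ without moving the pre-activations.* Write $\Pi=\Pi_{i,t}$, and let $E'$ be the part of its range orthogonal to $\{v_c:c\notin\mathcal A\}$. On $E'$, the map $\Pi(I-VV^\top)$ is the identity up to $o(1)$ in norm. So for each $c\in\mathcal A$ there is $\nu_c\perp U^\star$ with

$$\Pi(v_c+\nu_c)=0,\qquad|\nu_c|\le4\sqrt{q_c}.$$

For $\tau\in\mathbb R^{\mathcal A}$, let $\nu_\tau=\sum_c\tau_c\nu_c$ and $w_\tau=\sum_c\tau_c(v_c+\nu_c)$. Translating $x_\perp$ by $\nu_\tau$ gives, with $x=Vz+x_\perp$,

$$\Lambda(z+\tau,y+u)=\mathbb E_{x_\perp}\big[(x_\perp+\nu_\tau)\,L(x,y)\,e^{\Xi(\tau,u)}\big], \tag{12}$$

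$$\Xi(\tau,u)=\log\frac{L(x+w_\tau,y+u)}{L(x,y)}-\nu_\tau\cdot x_\perp-\tfrac12|\nu_\tau|^2.$$

Since $W_sw_\tau=0$ at each step containing $i$, the function $\Xi$ is a polynomial of degree at most two in each of $\tau$ and $u$, with no constant term.

*Size of the coefficients.* We claim that the coefficient of $u^j\tau^\gamma$ in $\Xi$ is $\prec(1+|z|)^2\varepsilon^jq^{\gamma/2}$, jointly in $\mathbb P_0$ and $x_\perp$. There are four kinds of terms. We use $q_c\ge1/d$ and $d/\sigma^2=\varepsilon^2d^{o(1)}$.

- The coefficient $\sum_s\langle\zeta_s,\partial_yg_s\rangle/\sigma$ of $u$ is, for fixed $x$, a martingale with conditionally Gaussian increments. Its total variance is at most $K^3(|x|+\sqrt d)^2/\sigma^2$.
- The other terms containing $\zeta_s$ multiply $\tau_c$ or $u\tau_c$. They are at most $d^{o(1)}\sum_s(|\zeta_sv_c|+\|\zeta_s\|\,|\nu_c|)/\sigma\prec\varepsilon\sqrt{q_c}$, where $\zeta_s$ here means the first-layer block.
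- The terms from $|g_s|^2/\sigma^2$ have $j\le2$. For $|\gamma|=0,1,2$, they are at most $d^{o(1)}$ times $(|x|^2+d)/\sigma^2$, $|x|/\sigma^2$ and $1/\sigma^2$ respectively. Each is $\prec(1+|z|)^2\varepsilon^2d^{-|\gamma|/2}$.
- Finally, $\nu_c\cdot x_\perp\prec\sqrt{q_c}$ and $|\nu_c\cdot\nu_{c'}|\le16\sqrt{q_cq_{c'}}$.

This proves the claim. Now differentiate (12) at zero. Use (10), Hölder's inequality and Bessel's inequality $|\mathbb E[x_\perp\Psi]|\le\|\Psi\|_2$. For each fixed $j$ and $\gamma\in\mathbb N^{\mathcal A}$, uniformly in $z$ and $|y|\le K$, we get

$$|\partial_y^j\partial_z^\gamma\Lambda(z,y)|\prec e^{|z|^2/20}\,\varepsilon^jq^{\gamma/2}. \tag{13}$$

*Taylor expansion.* Expand $\Lambda$ in $(z_{\mathcal A},y)$ around zero, at fixed $z_S$. Both $\varepsilon$ and the $q_c$ with $c\in\mathcal A$ are polynomially small. By (13) and Minkowski's inequality, for a large fixed order the remainder contributes $\prec\Delta_a$ to (11). Each of the finitely many other terms is

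$$\mathbb E\big[y^j\,\Lambda_{j,\gamma}(z_S)\,(z_a-\partial_{z_a})z_{\mathcal A}^\gamma\big],\qquad\|\Lambda_{j,\gamma}\|_{L^2(z_S)}\prec\varepsilon^jq^{\gamma/2}.$$

We may undo the truncation of $y$ here, at a cost $d^{-\omega(1)}$.

The polynomial $(z_a-\partial_{z_a})z_{\mathcal A}^\gamma$ is a combination of the $\mathrm{He}_{\gamma'+1_a}(z_{\mathcal A})$ with $\gamma'\le\gamma$. Expand $\Lambda_{j,\gamma}$ in Hermite polynomials. The term vanishes unless $j\ge1$ and $c_{j,\alpha}\ne0$ for some $\alpha$ with $\alpha_{\mathcal A}=\gamma'+1_a$. In that case (3) gives

$$\varepsilon^{2j}q^\gamma\le\varepsilon^2d^{-(j-1)(\beta-1)-\theta\cdot\alpha+\theta_a}\le\varepsilon^2q_ad^{1-\kappa_1}=\Delta_a^2.\qquad∎$$

**Adding up the samples.** Each sample shares a batch with fewer than $bK$ others. A greedy colouring therefore splits $[n]$ into at most $bK$ classes, each of which meets every batch at most once.

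Fix a class $I$ and reveal all samples outside it. Each answer then involves at most one unknown sample, so the posterior of the samples in $I$ is a product measure. Consequently $\sum_{i\in I}\xi_{i,t}$ is the conditional expectation of $\sum_{i\in I}\xi_i$ given the revealed samples and the first $t$ answers.

This is a martingale in $t$, started at zero. It moves only at the at most $K|I|$ steps that meet $I$, and only one summand moves at each. Multiply its increments by the predictable indicators $\mathbf 1\{M_t\le2\}$. By Lemma A.2, each is then $\prec\Delta_a$. Burkholder's inequality gives

$$\mathbf 1\{M_t\le2\}\Big|\sum_{i\in I}\xi_{i,t}\Big|\prec\sqrt{|I|}\,\Delta_a.$$

Condition on the answers alone, apply Jensen's inequality, and sum over classes using $\sum_I\sqrt{|I|}\le\sqrt{nbK}$. We obtain

$$\mathbf 1\{M_t\le2\}\,|\mathsf S_t|\prec\sqrt{nb}\,\Delta_a\le d^{\,1-(\kappa_1-\kappa)/2+o(1)}\sqrt{q_a}. \tag{14}$$

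**From the score to the overlap.** Fix $i$ and $t\le T+1$. Freeze the first $t-1$ answers and all columns of $V$ except $v=v_a$. This determines $\Pi_{i,t}$. Let $m(v)=|\Pi_{i,t}v|$.

On the unit sphere of a space of dimension $d'=d-k+1$, the Laplacian of $v^\top Av$ is $2\operatorname{tr}A-2d'\,v^\top Av$. Integrating by parts against a Lipschitz function $\Psi\ge0$ gives

$$d'\int\Psi m^2\le(k+K^2)\int\Psi+\int m\,|\nabla\Psi|.$$

Let $\chi=\min\{1,(2-M_{t-1})_+\}$, which is $q_a^{-1/2}$-Lipschitz in $v$. Take $\Psi=p_V\chi^{2r}m^{2r-2}$, where $r\ge2$ and $p_V$ is the density of the frozen answers. Integrate over the frozen variables and apply Hölder's inequality. With $X=\chi m$,

$$d'\|X\|_{2r}^2\le k+K^2+2r+\|X\|_{2r}\big(\|\chi\mathsf S_{t-1}\|_{2r}+2rq_a^{-1/2}\big).$$

By (14) and $\theta_a<1$, it follows that $\|X\|_{2r}\le d^{-c}\sqrt{q_a}$ for large $d$, with $c>0$ independent of $r$. Hence

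$$\mathbb P\big(M_{t-1}\le1,\ |\Pi_{i,t}v_a|>\sqrt{q_a}\big)\le d^{-2rc}.$$

Since $T\le nK$, there are polynomially many triples $(i,t,a)$. For $r$ large, a union bound gives $M_{T+1}\le1$ with probability $1-o(1)$. ∎

### A.3 Proof of Theorem 3.2(ii)

Fix $V$ and put $\eta=\delta/6$. The learner draws a uniform unit vector $w$ and a uniform subspace $E_0$ of dimension $\lceil\log d\rceil$. We condition on the event, of probability $1-o(1)$, that

$$|V^\top w|\le d^{-1/3},\qquad V^\top\Pi_{E_0}V\succeq\lambda I,\qquad\lambda=\frac{\log d}{2d}.$$

The learner builds $E_0\subset E_1\subset\cdots$ in a bounded number of stages.

**One stage.** Let $N$ be a large fixed integer. For $j\le D$, the polynomials $\mathrm{He}_N^m\mathrm{He}_l$ with $0\le m<j$ and $0\le l<N$ have distinct degrees, so they are linearly independent. Hence there is a polynomial $T_j$ such that, for each $m<j$, the polynomial

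$$T_j\,\mathrm{He}_N^m-\mathbf 1\{m=j-1\}$$

is orthogonal, under the Gaussian measure, to all polynomials of degree less than $N$.

Let $E$ be the current subspace, $p$ its dimension and $R=V^\top\Pi_EV$. Let $h\in\mathbb R^p$ be the coordinates of $\Pi_Ex$ in an orthonormal basis. Put $n_0=b\lceil d^{\kappa+5\eta}/b\rceil$. For each $j\le D$ and each orthonormal Hermite polynomial $H(h)$ of degree less than $D$, take $n_0/b$ fresh batches. On each batch, obtain the two answers

$$u=\sum_iy_i\,\mathrm{He}_N(w\cdot x_i)\,x_i+\sigma\zeta,\qquad Y=\sum_iy_i\,T_j(w\cdot x_i)\Big(\frac{u\cdot x_i}{\sqrt{bd}}\Big)^{j-1}H(h_i)\,x_i+\sigma\zeta'.$$

Let $\bar Y_{j,H}$ be the sum of these vectors $Y$, divided by $\sqrt{n_0d}$. The next subspace is spanned by $E$ and all the $\bar Y_{j,H}$.

Both answers have the form $\sum_iy_i\phi(Wx_i)x_i$ plus noise. Up to sign, this is the squared-loss gradient of the network $(w_0\cdot x)\,\phi(Wx)$ at $w_0=0$. The proof below shows that the values of $\phi$ on the samples are $\prec1$. Clipping $\phi$ at a suitable $K=d^{o(1)}$ therefore changes nothing, with probability $1-o(1)$.

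Over a bounded number of stages, $p$ stays polylogarithmic and $n\le d^{\kappa+\delta}$.

**Lemma A.3.** *There are vectors $\mu_{j,H}\in\mathbb R^k$ with $\sum_{j,H}\varepsilon^{2(j-1)}\mu_{j,H}\mu_{j,H}^\top\succeq\frac12G(R)$ such that, with probability $1-o(1)$, for all $j$ and $H$,*

$$\bar Y_{j,H}\in E+\sqrt{n_0/d}\;\varepsilon^{j-1}V\mu_{j,H}+\nu_{j,H},\qquad|\nu_{j,H}|\le d^{\eta/4},\quad|V^\top\nu_{j,H}|\le d^{\eta/4-1/2}.$$

*Proof. Cancellation.* Let $\varrho$ be a fixed univariate polynomial orthogonal to all polynomials of degree less than $N$. Let $F$ be a vector-valued polynomial on $\mathbb R^d$ of degree at most $3D$. Then, for $m\le D$,

$$\big|\mathbb E[y^m\varrho(w\cdot x)F(x)]\big|\le C\,\|F\|_2\,|V^\top w|^{N-3D}. \tag{15}$$

To see this, replace $y^m$ by the Hermite truncation of $f_m$ at degree $\deg\varrho+3D$, which does not change the expectation. Write $x=x'+(w\cdot x)w$ and expand this truncation in powers of $(w\cdot x)V^\top w$. Terms of order less than $N-3D$ integrate to zero in $w\cdot x$. Cauchy–Schwarz bounds the rest.

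By choosing $N$ large, we make the right side of (15) at most $d^{-A}\|F\|_2$, for any prescribed $A$.

*Mean.* Let $\hat u_i$ be $u/\sqrt{bd}$ with sample $i$ removed. Its mean is negligible by (15), so $|\hat u_i|\prec1$. We have $Y=\sum_i\Phi(x_i,y_i;\hat u_i)+\sigma\zeta'$, where

$$\Phi(x,y;\hat u)=y\,T_j(w\cdot x)\Big(\hat u\cdot x+\varepsilon y\,\mathrm{He}_N(w\cdot x)\frac{|x|^2}{d}\Big)^{j-1}H(h)\,x.$$

Expand the power and apply (15) with the defining property of $T_j$. For every fixed $\hat u$,

$$\mathbb E\,\Phi(x,y;\hat u)=\varepsilon^{j-1}\,\mathbb E\big[f_j^{\le3D}(z)\,(|x|^2/d)^{j-1}H(h)\,x\big]+O\big(d^{1-A}(1+|\hat u|)^D\big). \tag{16}$$

Let $\omega$ be the polynomial solving $\omega(s)-2\omega'(s)=(s/d)^{j-1}$. It equals $(s/d)^{j-1}$ plus lower powers of $s/d$ with coefficients $O(1/d)$. By Gaussian integration by parts, the expectation on the right of (16) equals $\mathbb E[\omega(|x|^2)\nabla_x(f_j^{\le3D}H)]$. This vector lies in $E+V\mu_{j,H}$, where

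$$\mu_{j,H}=\mathbb E\big[\omega(|x|^2)\,H(h)\,\nabla f_j^{\le3D}(z)\big].$$

*Variance.* Fix a unit vector in $\mathbb R^d$. Let $X_i$ be the component of $\Phi(x_i,y_i;\hat u_i)$ along it, centred conditionally on $\hat u_i$. Then $X_i\prec1$.

Let $X_{i\setminus i'}$ be the same quantity with sample $i'$ also removed from $\hat u_i$. This removal changes $\hat u_i\cdot x_i$ by an amount $\prec b^{-1/2}$. By (16), it changes the centring negligibly. Integrating first over sample $i$ or $i'$ shows that, for $i\ne i'$,

$$\mathbb E[X_iX_{i'}]=\mathbb E\big[(X_i-X_{i\setminus i'})(X_{i'}-X_{i'\setminus i})\big]=O(d^{o(1)}/b).$$

So $Y$ has variance at most $bd^{o(1)}$ in every direction, and $\bar Y_{j,H}$ has variance at most $d^{-1+o(1)}$. For $A$ large, the bias from (16) is below $1/d$. Markov's inequality and a union bound over polylogarithmically many pairs $(j,H)$ give the bounds on $\nu_{j,H}$.

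*Signal.* Fix a unit vector $e$ and let $g=\partial_ef_j^{\le3D}$. We claim that

$$\big\|\mathbb E[\omega(|x|^2)g\mid h]-\mathbb E[g\mid h]\big\|_2\le o(1)\,\big\|\mathbb E[g\mid h]\big\|_2. \tag{17}$$

The Laplacian on $E^\perp$ acts on functions of $z$ as $\mathcal D=\operatorname{tr}((I-R)\nabla^2)$. Rescaling the Gaussian on $E^\perp$ gives

$$\mathbb E\big[e^{-s|x|^2/2d}g\mid h\big]=e^{-s|h|^2/2d}\Big(1+\frac sd\Big)^{-\frac{d-p}{2}}\sum_{l\ge0}\frac1{l!}\Big(\frac{-s}{2(d+s)}\Big)^l\,\mathbb E[\mathcal D^lg\mid h].$$

Differentiating at $s=0$ expresses $\mathbb E[\omega g\mid h]$ as a finite combination of the $\mathbb E[\mathcal D^lg\mid h]$. In every $L^r$, the coefficient is $1+o(1)$ for $l=0$ and $O(d^{-l})$ for $l\ge1$.

Since $R\succeq\lambda I$, a unit derivative in $z$ inside the conditional expectation equals a derivative in $h$ of length at most $\lambda^{-1/2}$ outside it. The degrees are bounded, so

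$$\|\mathbb E[\mathcal D^lg\mid h]\|_2\le C\lambda^{-l}\|\mathbb E[g\mid h]\|_2.$$

As $d\lambda\to\infty$, Hölder's inequality and hypercontractivity prove (17).

Now $\sum_H(e\cdot\mu_{j,H})^2$ is the squared norm of the part of $\mathbb E[\omega g\mid h]$ of degree less than $D$. By (8) and (17), it is at least $\sum_{l\le D}N_{j,l}(e,R)-o(1)\sum_{l\le3D}N_{j,l}(e,R)$. Multiply by $\varepsilon^{2(j-1)}$ and sum over $j\le D$. By Lemma A.1(b), the result is at least $(1-o(1))\,e^\top G(R)e$. ∎

**Iterating the stages.** Let $R_t=V^\top\Pi_{E_t}V$. Every added vector has a density given the past, so $E_t\cap U^\star=\{0\}$ almost surely. Thus $\Omega_t=R_t(I-R_t)^{-1}$ is well defined, and

$$e^\top\Omega_te=\sup\big\{(v\cdot Ve)^2:\ v\in E_t,\ \operatorname{dist}(v,U^\star)\le1\big\}.$$

In particular, $\Omega_{t+1}\succeq\Omega_t\succeq\lambda I$. Use as test vector $\bar Y_{j,H}$ minus the element of $E_t$ in Lemma A.3. For unit $e$, this gives

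$$\frac{n_0}{d}\,\varepsilon^{2(j-1)}(e\cdot\mu_{j,H})^2\le2d^{\eta/2}\Big(e^\top\Omega_{t+1}e+\frac1d\Big)\le4d^{\eta/2}\,e^\top\Omega_{t+1}e.$$

Summing over $(j,H)$, we find that with probability $1-o(1)$, at every stage,

$$\Omega_{t+1}\succeq d^{\kappa+4\eta-1}\,G(R_t). \tag{18}$$

Compare this with the deterministic recursion

$$A_0=I/d,\qquad A_{t+1}=A_t+d^{\kappa+2\eta-1}\,G\big(A_t(I+A_t)^{-1}\big).$$

We claim that

$$\Omega_t\succeq d^\eta(A_t-I/d)+I/d\succeq A_t. \tag{19}$$

This holds at $t=0$. Suppose it holds up to time $t$. The maps $A\mapsto A(I+A)^{-1}$ and $G$ are monotone, so (18) gives $\Omega_{t+1}\succeq d^{2\eta}(A_{s+1}-A_s)$ for each $s\le t$. Averaging these inequalities with $\Omega_{t+1}\succeq\lambda I$ proves (19) at time $t+1$.

**Where the recursion stalls.** Run $t_0=\lceil k(\kappa+2\eta+1)/\eta\rceil$ stages and output $E_{t_0}$. For large $d$, we have $I/d\preceq A_t\preceq d^{\kappa+2\eta}I$ throughout. So for some $t<t_0$, $\det A_{t+1}\le d^\eta\det A_t$. Since $A_{t+1}\succeq A_t$, this implies

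$$d^{\kappa+2\eta-1}\,G\big(A_t(I+A_t)^{-1}\big)\preceq A_{t+1}\preceq d^\eta A_t. \tag{20}$$

From any sequence of dimensions, extract a subsequence along which $t$ is constant, an eigenbasis of $A_t$ converges to some $(e_a)$, and the eigenvalues of $A_t(I+A_t)^{-1}$ are $d^{-\theta_a+o(1)}$. This defines a profile $\pi$.

Suppose that $\theta_a>0$, and that $c_{j,\alpha}\ne0$ in the limiting basis, with $\alpha_a\ge1$ and $j,|\alpha|\le D$. By continuity, this coefficient stays bounded away from zero along the subsequence. Evaluating (20) on the $a$-th eigenvector and using (9) gives

$$\kappa+2\eta-1-(j-1)(\beta-1)-\theta\cdot\alpha+\theta_a\le\eta-\theta_a.$$

By Lemma A.1(a), $\mathrm{cost}_\beta(\pi)\ge\kappa+\eta$. Hence $U_\beta(\kappa)\subset S(\pi)$.

Let $S_d$ be the span of the eigenvectors of $A_t$ with $\theta_a=0$. Their eigenvalues are at least $d^{-o(1)}$, so (19) gives $\Omega_{t_0}\succeq d^{\eta/2}\Pi_{S_d}$. Therefore $R_{t_0}\succeq(1-o(1))\Pi_{S_d}$. Since $S_d\to S(\pi)$, we get $e^\top R_{t_0}e\to1$ for every unit $e\in U_\beta(\kappa)$. Every sequence of dimensions has such a subsequence, which completes the proof. ∎

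### A.4 Proofs of Proposition 3.3 and Corollary 3.4

*Proposition 3.3.* Monotonicity is clear from (3). By Lemma A.1(a), only finitely many sets of admissible triples $(j,\alpha,a)$ occur. For each, the supremum over $\theta$ is the value of a linear program with parameter $\beta$. So $\mathrm{RE}$ is a maximum of finitely many piecewise linear functions.

Take a profile with $\theta\neq0$, let $S=S(\pi)$, and let $j$ satisfy $\ell_j(S)<\infty$. Choose $\alpha$ attaining $\ell_j(S)$, and choose $a$ of largest weight among the indices with $\alpha_a\ge1$. Then

$$\theta\cdot\alpha-2\theta_a\le(\ell_j(S)-2)\theta_a\le\max\{0,\ell_j(S)-2\}.$$

This gives both upper bounds.

Conversely, fix a proper subspace $S$ and give a common weight $\theta\in(0,1]$ to a basis of $S^\perp$. The cost is $\min_j\{1+(j-1)(\beta-1)+\theta(\ell_j(S)-2)\}$. At $\beta=1$, its supremum over $\theta$ and $S$ is $\max\{1,\mathrm{LC}^\star-1\}$. For $\beta\ge\max\{2,\mathrm{LC}\}$, every term with $j\ge2$ is at least $\beta-1\ge\max\{1,\mathrm{LC}-1\}$, and the supremum is $\max\{1,\mathrm{LC}-1\}$. ∎

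*Corollary 3.4.* With $R=V^\top\Pi_EV$,

$$\mathcal R(E)=\mathbb Ey^2-\sum_{l\ge0}\langle C_{1,l},R^{\otimes l}C_{1,l}\rangle/l!.$$

This function is continuous and nonincreasing on the compact set $0\preceq R\preceq I$, and it equals $\mathcal R^\star$ at $R=\Pi_{U_\beta(\kappa)}$. In case (i), every limit point of $R$ is $\preceq\Pi_{U_\beta(\kappa)}$. In case (ii), every limit point is $\succeq\Pi_{U_\beta(\kappa)}$. ∎
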